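# Planning with Linear Optimal Values: Each Action Costs a Factor of the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

If the optimal value function of a Markov decision process is linear in $d$ known features and the number $A$ of actions is fixed, polynomially many simulator queries suffice for planning. The degree of the known polynomial grows with $A$, but known lower bounds do not exceed $2^{O(A)}$. It has remained open whether planning stays tractable when $A$ grows slowly. We show that it does not, and we determine the exponent of $d$ to within one. First, we prove that $(d/(CA\log^2 d))^A$ queries are necessary, even with known deterministic transitions, constant accuracy and horizon $O(A^2\log^4 d)$. Next, we give a planner whose dependence on the dimension is $d^{A+1}$, up to logarithms. For fixed $A$ and a large enough polylogarithmic horizon, the query complexity therefore lies between $d^{A-o(1)}$ and $d^{A+1+o(1)}$. Finally, with $d$ actions and a polynomial horizon, our construction raises the known lower bound from $2^{\Omega(d^{1/4})}$ to $2^{\Omega(d/\log^2 d)}$.

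## 1 Introduction

Linear value functions are a standard tool for planning in large Markov decision processes (MDPs). A minimal assumption for using them is that the optimal value function $v^*$ lies in the span of $d$ known features. Under this assumption alone, the TensorPlan algorithm of Weisz et al. (2021) plans to accuracy $\delta$ with $\mathrm{poly}((dH/\delta)^A,B)$ queries. Here $H$ is the horizon, $A$ is the number of actions, and $B$ bounds the norm of the coefficients.

Weisz, Szepesvári and György (2022) proved a lower bound of $2^{\Omega(\min\{d^{1/4},H^{1/2}\})}$ for $A\ge\min\{d^{1/4},H^{1/2}\}$. They identified tractability with fewer actions as the remaining problem. In that range, applying their theorem with smaller $d$ and $H$ gives $2^{\Omega(A)}$. This leaves room for a planner with cost $2^{O(A)}\mathrm{poly}(d,H,B,1/\delta)$, which would be efficient with logarithmically many actions.

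There is an obstacle on each side of this gap. For a lower bound near $d^A$, it is natural to make the value a weighted sum of indicators of events of probability about $1/d$. A state can offer $A$ of these indicators and force the agent to give one up. This reveals something only if all $A$ events hold. However, the last $A-1$ indicators cannot be removed in this way, and paying out their weight lets the planner test them cheaply. On the algorithmic side, TensorPlan collects about $d^A$ constraints and measures each to accuracy about $d^{-A/2}$, which costs about $d^{2A}$ queries.

We overcome the first obstacle by making the hidden parameter satisfy a real-valued checksum. The leftover indicators can then be rewritten exactly as a combination of all the indicators with much smaller weights, and the process can be repeated. We overcome the second by drawing candidates at random and measuring constraints at a random accuracy. The table gives the resulting dependence on $d$, for long enough horizons and ignoring logarithmic factors when $A$ is fixed.

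| | Previous | This paper |
|---|---|---|
| Lower bound, fixed $A$ | $2^{\Omega(A)}$ | $d^{A}$ |
| Upper bound, fixed $A$ | $d^{2A}$ | $d^{A+1}$ |
| Lower bound, $A=d$ | $2^{\Omega(d^{1/4})}$ | $2^{\Omega(d/\log^2 d)}$ |

Section 2 sets up the problem. Section 3 builds the hard MDPs, and Section 4 derives the lower bound. Section 5 presents the planner. Section 6 covers earlier work and remaining questions. All proofs are in the supplementary material.

## 2 Planning Under Linear Realizability

This section recalls the planning model of Weisz, Szepesvári and György (2022) and restates realizability in terms of action gaps. We write $[n]=\{1,\dots,n\}$, $\log$ for the base-two logarithm, and $\|\cdot\|$ for the Euclidean norm.

### 2.1 Problem Formulation

**Definition 1.** The class $\mathcal M(d,H,A,B)$ consists of the following MDPs with features.

- The state space is finite, with layers $\mathcal S_0,\dots,\mathcal S_{H-1}$ and an absorbing zero-reward state $\bot$.
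- Taking an action $a\in[A]$ in $s\in\mathcal S_h$ yields a random reward in $[0,1]$ and a next state in $\mathcal S_{h+1}\cup\{\bot\}$, where $\mathcal S_H=\emptyset$.
- The features $\phi(s)\in\mathbb R^d$ satisfy $\|\phi(s)\|\le1$ and $\phi(\bot)=0$.
- For some $\theta^*$ with $\|\theta^*\|\le B$, we have $v^*(s)=\langle\phi(s),\theta^*\rangle$ at every state.

At each step of an episode, a planner receives the current state and its features, queries a simulator, and returns an action. It may keep memory during the episode. A query $(s,a)$ returns a fresh sample of the reward and next state, along with the features of that state. Under *local access*, only states already seen may be queried. Under *global access*, the planner knows $\phi$ and may query any state.

**Definition 2.** A planner is *$\delta$-sound* if its expected return is at least $v^*(s_0)-\delta$ for every MDP in the class and every $s_0\in\mathcal S_0$. Its *cost* is its worst-case expected number of queries per episode. We write $\mathcal C_{\rm loc}$ and $\mathcal C_{\rm glob}$ for the infimum of the cost over $\delta$-sound planners under each kind of access.

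Clearly $\mathcal C_{\rm glob}\le\mathcal C_{\rm loc}$. Counting queries per step instead of per episode changes our bounds by at most a factor $H$.

### 2.2 Action-Gap Reformulation

Let $(R,S')$ be the outcome of action $a$ in state $s\ne\bot$. The gap of $a$ according to a parameter $\theta$ is
$$g_a(s,\theta)=\mathbb E\big[\langle\phi(s)-\phi(S'),\theta\rangle-R\big].$$
It is affine in $\theta$. Bellman's optimality equations give
$$\min_a g_a(s,\theta^*)=0,\qquad \max_a g_a(s,\theta^*)\le H.\tag{1}$$
TensorPlan rests on the observation that $\prod_a g_a(s,\theta)$ is then a polynomial of degree at most $A$ that vanishes at $\theta^*$. Polynomials of this degree form a space of dimension $D=\binom{d+A}{A}$. Our results show that this dimension reflects the true difficulty of the problem.

## 3 Checksum MDPs

This section constructs MDPs that share their states, transitions and features, and differ only in their rewards. We describe the hidden parameter first and the decision process second.

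### 3.1 The Hidden Parameter

Fix $A,d\ge2$ and let $L=\log d$. Let $m=\lceil C_0AL\rceil$, where $C_0\ge1$ is the absolute constant of Fact 1 in Appendix A. Let $k$ be the least power of two with $k\ge8(mL+A+1)$. Then
$$8AL^2\le k\le C_1AL^2$$
for an absolute constant $C_1$. Assume $d\ge24k$. Let $\ell$ be the largest power of two not exceeding $d/k$, and put
$$n=k\ell\le d,\qquad p=(2/\ell)^A.$$

We call the elements of $[n]$ *cells* and split them into $k$ consecutive *blocks* of $\ell$ cells. A *transversal* is a set containing exactly one cell of each block. The *dyadic intervals* are $[n]$ and the intervals obtained from it by repeated halving. Given vectors $(z_\alpha)_{\alpha\in[n]}$ and a set $X$ of cells, we write $z(X)=\sum_{\alpha\in X}z_\alpha$.

**Lemma 1** [Proof in Appendix B.1]. *There are vectors $z_1,\dots,z_n\in\mathbb R^m$, a set $P$ of at most $k/8-A$ cells, and a nonempty family $W$ of transversals containing $P$, with the following properties.*

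1. *(Spread.) Any set of $A$ cells outside $P$ is contained in at most a fraction $p$ of the members of $W$.*
2. *(Checksum.) The vector $z(w)$ is the same for all $w\in W$.*
3. *(Small partial sums.) Every $w\in W$ satisfies $\sum_{I\text{ dyadic}}\|z(w\cap I)\|^2\le16kL$.*
4. *(Flattening.) For every $u\in\mathbb R^n$ with at most $A$ nonzero entries, there is $y\in\mathbb R^m$ with $\|y\|\le2\|u\|$ and*
$$|u(\alpha)-\langle y,z_\alpha\rangle|\le\|u\|_\infty/16\quad\text{for all }\alpha\in[n].$$

The hidden parameter is a uniformly random $w\in W$. A block is *pinned* if it meets $P$, and *free* otherwise. All members of $W$ agree on the pinned blocks.

Properties 2 and 4 work together. Replacing the weights $u(\alpha)$ by $u(\alpha)-\langle y,z_\alpha\rangle$ shrinks their maximum absolute value sixteenfold. Yet it changes the function $w\mapsto\sum_{\alpha\in w}u(\alpha)$ only by a constant on $W$.

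### 3.2 The Decision Process

A state $s$ is the sequence of actions played so far, and action $a$ leads to the state $sa$. An episode has $T=A\log\ell$ rounds. A state in round $t$ carries a weight vector $f\in\mathbb R^n$, fixed throughout the round, and a set $U\subseteq[n]$ of *live* cells. Neither depends on $w$. Together they define a function on $W$:
$$F_s(w)=2^{-t}+\sum_{\alpha\in w\cap U}f(\alpha).\tag{2}$$
The initial state has $t=1$, $U=[n]$ and $f\equiv1/(2k)$, so $F_{s_0}\equiv1$. Each round has three stages.

- **Selection.** The blocks are treated in order, for $\log\ell$ steps each. The live cells of the current block form an interval. Action 1 keeps only its left half alive, and every other action keeps only its right half. At the end, each block has one live cell.
- **Deletion.** While at least $A$ live cells lie in free blocks, the first $A$ of them form the *menu*. Action $a$ removes the $a$-th cell of the menu from $U$.
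- **Rewriting.** This stage takes no time step. Exactly $A-1$ live cells remain in free blocks. If $t=T$, the state is *final*. Otherwise, let $u$ equal $f$ on these cells and zero elsewhere, and take $y$ from Lemma 1(4). The state becomes the first state of round $t+1$, with
$$U=[n],\qquad f(\alpha)=\lambda+u(\alpha)-\langle y,z_\alpha\rangle.\tag{3}$$
The scalar $\lambda$ is chosen so that $F_s$ is unchanged on $W$.

**Lemma 2** [Proof in Appendix B.2]. *Such a scalar $\lambda$ always exists. In round $t$, this scalar and all weights lie in $[0,2^{1-t}/k]$. At final states, $0\le F_s\le p$.*

**Definition 3.** For $w\in W$, the MDP $M_w$ has the states and transitions above. At a non-final state $s$, every action pays
$$r_w(s)=F_s(w)-\max_aF_{sa}(w).$$
At a final state $s$, every action pays a Bernoulli reward of mean $F_s(w)$ and leads to $\bot$.

## 4 Exploiting the Checksum Structure

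This section shows that $M_w$ has a linear optimal value function, although almost all of its rewards vanish. The lower bound follows from these two facts.

**Lemma 3** [Proof in Appendix C.1]. *In $M_w$, selection states pay zero. A deletion state of round $t$ pays between $0$ and $2^{1-t}/k$, and pays zero unless its menu is contained in $w$. Moreover, $v^*(s)=F_s(w)$ at every state $s\ne\bot$.*

By (2), the optimal value is linear in the $n$ indicators $\mathbf 1\{\alpha\in w\}$. The next lemma provides coordinates in which the norms are also bounded by constants.

**Lemma 4** [Proof in Appendix C.2]. *There are vectors $\phi(s),\theta_w\in\mathbb R^d$ with $\|\phi(s)\|\le1$ and $\|\theta_w\|\le9$ such that $F_s(w)=\langle\phi(s),\theta_w\rangle$ for all $s\ne\bot$ and $w\in W$.*

An agent that knows $w$ earns $1$ in expectation. Until it has seen a nonzero reward, a planner can only try states blindly, and each try succeeds with probability at most $p$.

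**Theorem 1** [Proof in Appendix C.3]. *There is an absolute constant $C$ such that the following holds. Suppose that $A,d\ge2$, $d\ge CA\log^2d$, $H\ge CA^2\log^4d$, $B\ge9$ and $\delta\le1/2$. Then*
$$\mathcal C_{\rm glob}\ \ge\ \Big(\frac{d}{CA\log^2d}\Big)^{A}.$$
*This holds even if the transitions are deterministic and known to the planner.*

Weisz, Szepesvári and György (2022) treat two further forms of realizability. They also note that their lower bound does not immediately extend to discounting. Our construction covers all three cases.

**Corollary 1** [Proof in Appendix C.4]. *Under the same conditions, the bound of Theorem 1, reduced by $H$, holds for MDPs with deterministic transitions in which the optimal action-value function $q^*$ is linear in $d$ known features. It still holds if $v^*$ is also linear on all reachable states. The unreduced bound holds for discounted MDPs with linear $v^*$, discount factor $\gamma\ge1-1/H$ and $\delta\le1/8$.*

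## 5 The Random-Accuracy Elimination Algorithm

This section gives a planner that nearly matches Theorem 1 in the dimension. It needs only local access and allows stochastic transitions.

We quantify how badly a parameter violates (1) at a state by
$$e(s,\theta)=\max\Big\{\min_a|g_a(s,\theta)|,\ \max_a|g_a(s,\theta)|-H\Big\}.$$
Thus $e(s,\theta^*)=0$. If each gap changes by at most $\eta$, then so does $e$.

Assume $B\ge1$ and $0<\delta\le1$, and set
$$\varepsilon=\frac{\delta}{7H},\qquad b=2B+1,\qquad K=\Big(\frac{2H}{\varepsilon}\Big)^{2A},\qquad\kappa=\frac1{1296\,DK}.$$
Let $J$ be the least integer with $4^{-J}\le\kappa$, and let $\rho=2^{-J}/8$. Let $\Theta_0$ be a $\rho$-net of the ball of radius $B$, contained in that ball, with $|\Theta_0|\le(3B/\rho)^d$. Finally, set
$$N_1=\Big\lceil\frac1\kappa\ln\frac{4|\Theta_0|}{\varepsilon}\Big\rceil,\qquad N_2=\Big\lceil\frac b\varepsilon\ln\frac{4N_1}{\varepsilon}\Big\rceil,\qquad\zeta=\frac{\varepsilon}{4bHN_1N_2(J+1)}.$$

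To *measure $s$ at accuracy $\eta$* is to query each action at $s$ afresh $\lceil b^2\eta^{-2}\ln(2A/\zeta)\rceil$ times. Sample averages then give estimates $\hat g_a(s,\theta)$, and hence $\hat e(s,\theta)$, for all $\theta$ at once.

The policy $\pi_\theta$ measures the current state $s$ at accuracy $\varepsilon$ and plays an action minimizing $\hat g_a(s,\theta)$. It *flags* $s$ if this minimum exceeds $2\varepsilon$.

> **Algorithm 1.** Given the initial state $s_0$, set $\Theta\leftarrow\Theta_0$ and $\hat\theta\leftarrow0$. Repeat the following $N_1$ times, stopping early if $\Theta$ is empty.
>
> 1. Draw $\theta$ uniformly from $\Theta$, and simulate $N_2$ episodes of $\pi_\theta$ from $s_0$.
> 2. If no state is flagged, *accept* $\theta$. That is, set $\hat\theta\leftarrow\theta$ and remove from $\Theta$ every $\theta'$ with $\langle\phi(s_0),\theta'\rangle\le\langle\phi(s_0),\theta\rangle$.
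> 3. Otherwise, let $s$ be the first flagged state. For each $j=0,\dots,J$, independently with probability $4^{-j}$, measure $s$ at accuracy $2^{-j}/4$ and remove every $\theta'$ with $\hat e(s,\theta')>2^{-j}/2$.
>
> After the loop, play $\pi_{\hat\theta}$ for the whole episode.

A state that refutes one candidate may refute a few others strongly, or many others weakly. Step 3 spends about the same expected effort at each scale, so it benefits in either case. The next lemma shows that one of these cases must occur.

**Lemma 5** [Proof in Appendix D.1]. *Let $(X,Y)$ be a random pair of vectors in $\mathbb R^D$ with $\langle X,Y\rangle\ge1$ almost surely, and let $(X',Y')$ be an independent copy. Then*
$$\mathbb E\min\{1,\langle X,Y'\rangle^2\}\ge\frac1{9D}.$$

**Lemma 6** [Proof in Appendix D.2]. *Conditionally on the past, each iteration of Algorithm 1 removes an expected fraction at least $\kappa$ of $\Theta$.*

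**Theorem 2** [Proof in Appendix D.3]. *Algorithm 1 is $\delta$-sound for $\mathcal M(d,H,A,B)$ under local access. With an absolute implied constant, its cost is*
$$O\!\left(d\binom{d+A}{A}\Big(\frac{14H^2}{\delta}\Big)^{2A}\cdot\frac{A^4B^3H^4}{\delta^3}\log^3\frac{2dBH}{\delta}\right).$$

Together, the two theorems settle the question of tractability and locate the exponent of $d$.

**Corollary 2** [Proof in Appendix D.4]. *Let $\mathcal C$ be either $\mathcal C_{\rm loc}$ or $\mathcal C_{\rm glob}$. Suppose that $A\ge2$, $B\ge9$, $\delta\le1/2$ and $d\to\infty$.*

1. *If $H\ge CA^2\log^4d$ and $H,B,1/\delta\le d^{o(1)}$, then $d^{A-o(A)}\le\mathcal C\le d^{A+1+o(A)}$. If also $A\to\infty$, then $\log\mathcal C=(1+o(1))A\log d$.*
2. *If $H=d$ and $A$ is any unbounded function of $d$, then $\mathcal C$ is not bounded by a polynomial in $d$. There is also no general upper bound of the form $\psi(A)\,\mathrm{poly}(d,H,B,1/\delta)$, for any function $\psi$.*
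3. *If $A\ge d$ and $H\ge d^2$, then $\mathcal C\ge2^{\Omega(d/\log^2d)}$.*

## 6 Discussion

Linear realizability of $v^*$ permits polynomial-query planning exactly when the number of actions is bounded. Two quantitative questions remain. Our bounds differ by a factor of about $d$ for fixed $A$, and Theorem 1 does not address the factor $(H/\delta)^{O(A)}$ in the upper bound. Algorithm 1 is also efficient only in queries. Kane et al. (2022) showed that computation with linear optimal values is hard even with a constant number of actions, unless NP = RP.

The closest lower bound is that of Weisz, Szepesvári and György (2022). We share with it the organization into rounds, the use of forced choices among coordinates, and the early termination used in Corollary 1. Their values are degree-four polynomials of a hidden vertex of an $A$-dimensional hypercube, which accounts for both the base $2$ and the exponent $d^{1/4}$. The checksum lets our values remain linear in a sparse hidden vector. Shrinking values geometrically until a Bernoulli reward hides them is due to Weisz, Amortila and Szepesvári (2021). Unrolling a large joint choice into successive small ones, as our selection stage does, is a standard device (Bertsekas 2021; Majeed and Hutter 2021; Peralez et al. 2025). In Lemma 1, the flattening iteration follows Candès and Tao (2005), and the pinning step is the density-restoring argument of Göös et al. (2016).

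Algorithm 1 takes from TensorPlan the product of gaps and the use of rollouts to find an inconsistent state. Lemma 5 is a truncated form of the trace–rank argument (Alon 2009), which Russo and Van Roy (2016) also use to analyze Thompson sampling. Spreading effort across accuracies is Levin's work-investment strategy, described by Goldreich (2017). Stronger assumptions avoid our lower bound. Examples are linearity of both $q^*$ and $v^*$ at all states (Du et al. 2021) and realizability combined with coverability (Mhammedi, Foster and Rakhlin 2024).

# Supplementary Material

## A Preliminaries

**Fact 1** (restricted isometry; Baraniuk et al. 2008). There is an absolute constant $C_0\ge1$ with the following property. Let $n\ge2A$ and $m\ge C_0A\log n$. Let $Z\in\mathbb R^{m\times n}$ have independent entries, uniform on $\{\pm m^{-1/2}\}$. With probability at least $1/2$, every submatrix $Z_X$ formed by at most $2A$ columns satisfies
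$$\|Z_X^\top Z_X-\mathrm{Id}\|_{\rm op}\le1/17.\tag{4}$$

**Fact 2.** Every real square matrix $M$ satisfies $(\operatorname{tr}M)^2\le\operatorname{rank}(M)\sum_{i,j}M_{ij}^2$. This follows by bounding $|\operatorname{tr}M|$ by the sum of the singular values and applying Cauchy–Schwarz.

**Fact 3.** Fix $s$ and $\theta$ with $\|\theta\|\le B$. With probability at least $1-\zeta$, a measurement at accuracy $\eta$ satisfies $|\hat g_a(s,\theta)-g_a(s,\theta)|\le\eta$ for all $a$. We then call it *accurate for $\theta$*. This follows from Hoeffding's inequality and a union bound, since each sample lies in a fixed interval of length $b$.

## B Properties of the Construction

### B.1 Proof of Lemma 1

**Choosing the vectors.** Let $z_1,\dots,z_n$ be the columns of the random matrix in Fact 1. Each cell lies in $\log n+1\le2L$ dyadic intervals. The columns are independent, centered unit vectors, so for each fixed transversal $w$,
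$$\mathbb E\sum_{I\text{ dyadic}}\|z(w\cap I)\|^2=\sum_{I\text{ dyadic}}|w\cap I|\le2kL.$$
By Markov's inequality, $w$ violates the bound in property 3 with probability at most $1/8$. Applying it again, the probability that more than half of the transversals violate this bound is at most $1/4$. We can therefore fix a matrix $Z$ that satisfies (4) and for which at least $\ell^k/2$ transversals obey the bound.

**Properties 2 and 3.** Each coordinate of $z(w)$ takes at most $k+1$ values. Hence these transversals include a family $W_0$ on which $z(w)$ is constant and
$$|W_0|\ge\frac{\ell^k}{2(k+1)^m}.$$
Every subfamily of $W_0$ has properties 2 and 3.

**Property 1.** Call a set $X$ of cells *popular* if at least a fraction $(2/\ell)^{|X|}$ of the members of $W_0$ contain it. The empty set is popular. Let $P$ be an inclusion-maximal popular set, and put $W=\{w\in W_0:P\subseteq w\}$.

At most $\ell^{k-|P|}$ transversals contain $P$, so $(2/\ell)^{|P|}|W_0|\le\ell^{k-|P|}$. Thus $2^{|P|}\le2(k+1)^m$. Since $k+1\le d$, we obtain
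$$|P|\le1+mL\le k/8-A.$$
If a set $X$ of $A$ cells outside $P$ were contained in more than a fraction $p$ of $W$, then $P\cup X$ would be popular. This contradicts maximality.

**Property 4.** Put $u_0=u$. Given $u_j$ with at most $A$ nonzero entries, write
$$u_j-Z^\top Zu_j=u_{j+1}+\xi_j,\tag{5}$$
where $u_{j+1}$ retains the $A$ entries of the left side that are largest in absolute value. Applying (4) to the union of the supports of $u_j$ and $u_{j+1}$ gives $\|u_{j+1}\|\le\|u_j\|/17$. By the choice of the retained entries, $\|\xi_j\|_\infty\le\|u_{j+1}\|/\sqrt A$.

Let $y=\sum_{j\ge0}Zu_j$. Then $\|y\|\le\sqrt{18/17}\cdot(17/16)\|u\|\le2\|u\|$. Summing (5) over $j$ gives $u-Z^\top y=\sum_j\xi_j$. Therefore
$$\|u-Z^\top y\|_\infty\le\frac{\|u\|}{16\sqrt A}\le\frac{\|u\|_\infty}{16}.\qquad\blacksquare$$

### B.2 Proof of Lemma 2

We use induction on $t$. Round 1 has the form (3) with $u=0$, $y=0$ and $\lambda=1/(2k)$, so the bounds hold there.

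Suppose that they hold in round $t$, and put $\Lambda=2^{-t-1}/k$. The weights of round $t$ lie in $[0,4\Lambda]$. Let $s$ be the state at the end of its deletion stage. At most $|P|+A\le k/8$ cells are live, so
$$0\le F_s(w)-2^{-t}\le k\Lambda/2\quad\text{for all }w\in W.\tag{6}$$
The pinned blocks contribute the same amount $c$ for every $w\in W$. Hence
$$F_s(w)=2^{-t}+c+\sum_{\alpha\in w}u(\alpha).$$

Let $\xi(\alpha)=u(\alpha)-\langle y,z_\alpha\rangle$. Lemma 1(4) gives $\|\xi\|_\infty\le\Lambda/4$. The rewriting preserves $F_s$ exactly when
$$2^{-t-1}+k\lambda=F_s(w)-\sum_{\alpha\in w}\xi(\alpha)\quad\text{for all }w\in W.$$
The right side equals $2^{-t}+c+\langle y,z(w)\rangle$, which is constant by Lemma 1(2). So $\lambda$ exists. Evaluating at any $w\in W$ and using (6),
$$\lambda=\Lambda+\frac{F_s(w)-2^{-t}}k-\frac1k\sum_{\alpha\in w}\xi(\alpha)\ \in\ \Big[\frac34\Lambda,\ \frac74\Lambda\Big].$$
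The new weights $\lambda+\xi(\alpha)$ therefore lie in $[\Lambda/2,2\Lambda]$. Since $2\Lambda=2^{1-(t+1)}/k$, the induction is complete.

At a final state, (6) with $t=T$ gives $0\le F_s\le\frac54\,2^{-T}=\frac54\,\ell^{-A}\le p$. $\blacksquare$

## C Proofs of the Lower Bounds

### C.1 Proof of Lemma 3

The weights are nonnegative, actions only remove live cells, and rewriting preserves $F$. Hence $0\le F_{sa}\le F_s\le1$ at every non-final state.

At a selection state, $w$ has just one cell in the current block. At least one half of the live interval avoids $w$, and discarding that half leaves $F_s(w)$ unchanged. Thus $r_w(s)=0$.

At a deletion state with menu $\alpha_1,\dots,\alpha_A$, equation (2) gives
$$r_w(s)=\min_a f(\alpha_a)\mathbf 1\{\alpha_a\in w\}.$$
The claims about rewards now follow from Lemma 2.

At final states, $v^*(s)=F_s(w)$ by definition. At all other states, backward induction gives $v^*(s)=r_w(s)+\max_aF_{sa}(w)=F_s(w)$. $\blacksquare$

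### C.2 Proof of Lemma 4

We first factor $F_s(w)$ with small norms in a large space, and then reduce the dimension.

**Bounding the norms.** Fix a state $s$ in round $t$, with weights written as in (3). By Lemma 2, $\lambda$ and all entries of $f$ and $u$ lie in $[0,1/k]$. By Lemma 1(4), $\|y\|\le2\sqrt A/k$.

Let $U_1$ be the set of live cells in blocks whose selection is complete, so $|U_1|\le k$. Let $U_2=U\setminus U_1$. If $U_2$ is nonempty, it consists of a dyadic interval $I_0$ in the current block and all $j<k$ later blocks. It is then the disjoint union of a family $\mathcal I$ of at most $1+\log k\le L$ dyadic intervals. If $U_2$ is empty, take $I_0$ and $\mathcal I$ empty and $j=0$. In both cases,
$$
\begin{aligned}
F_s(w)={}&(2^{-t}+j\lambda)+\Big(\sum_{\alpha\in w\cap U_1}f(\alpha)+\sum_{\alpha\in w\cap U_2}u(\alpha)\Big)\\
&+\lambda\mathbf 1\{w\cap I_0\ne\emptyset\}-\sum_{I\in\mathcal I}\langle y,z(w\cap I)\rangle.
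\end{aligned}\tag{7}
$$
With $\alpha$ ranging over cells and $I$ over all dyadic intervals, define
$$\chi_w=\Big(1;\ \ \frac{(\mathbf 1\{\alpha\in w\})_\alpha}{\sqrt k};\ \ \frac{(\mathbf 1\{w\cap I\ne\emptyset\})_I}{\sqrt{kL}};\ \ \frac{(z(w\cap I))_I}{\sqrt{kL}}\Big).$$
By Lemma 1(3), $\|\chi_w\|^2\le1+1+2+16=20$.

The four terms of (7) are linear in the four parts of $\chi_w$, with coefficients that depend only on $s$. Thus $F_s(w)=\langle x_s,\chi_w\rangle$ for a vector $x_s$ with
$$\|x_s\|^2\le\frac94+\frac{k(k+A)}{k^2}+\frac{kL}{k^2}+kL\cdot L\cdot\frac{4A}{k^2}\le\frac94+\frac98+\frac1{16}+\frac12<4.$$
Here we used $k\ge8AL^2$.

**Reducing the dimension.** Every $F_s$ lies in the span of the $n$ functions $w\mapsto\mathbf 1\{\alpha\in w\}$, because the constant function is their sum over one block. So the matrix $(F_s(w))_{s,w}$ has rank at most $n\le d$.

Let $\chi'_w$ be the orthogonal projection of $\chi_w$ onto the span of the vectors $x_s$, and let $E$ be the span of the vectors $\chi'_w$. The map $\chi\mapsto(\langle x_s,\chi\rangle)_s$ is injective on $E$, and it maps $E$ onto the column space of the matrix. Hence $\dim E\le d$.

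Let $x'_s$ be the projection of $x_s$ onto $E$. Then $F_s(w)=\langle x'_s,\chi'_w\rangle$, and neither norm has increased. Embed $E$ isometrically in $\mathbb R^d$, and put $\phi(s)=x'_s/2$ and $\theta_w=2\chi'_w$. These satisfy $\|\phi(s)\|\le1$ and $\|\theta_w\|\le2\sqrt{20}<9$. $\blacksquare$

### C.3 Proof of Theorem 1

Take $C=24C_1$, so that $d\ge24k$. A round lasts at most $k\log\ell+k\le kL$ steps, and $T\le AL$. An episode therefore lasts at most $AkL^2+1\le H$ steps. By Lemmas 3 and 4, every $M_w$ belongs to $\mathcal M(d,H,A,B)$, with the same transitions and features.

Consider a $\delta$-sound planner of finite cost $Q$, and let $N=\lfloor4Q\rfloor$. Draw $w$ uniformly from $W$. Define the *null run* by answering every query with reward zero, and stopping the planner if it attempts more than $N$ queries. The null run is independent of $w$. We couple it with the real run in $M_w$ by using the same internal randomness for the planner.

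Any fixed query receives a nonzero reward with probability at most $p$, over the choice of $w$ and the reward noise. For deletion states this follows from Lemma 3 and Lemma 1(1), since menus lie in free blocks. For final states it follows from Lemma 2. All other states pay zero. The two runs therefore agree through their first $N$ queries, except with probability at most $Np$. By Markov's inequality, the real run makes more than $N$ queries with probability at most $Q/(N+1)\le1/4$.

Outside these two events, the null run completes an episode and the real run follows the same trajectory. Along any trajectory independent of $w$, the expected total reward is at most
$$\sum_{t=1}^Tk\cdot p\cdot\frac{2^{1-t}}k+p\le3p.$$
Along every trajectory of $M_w$, the mean rewards sum to at most $v^*(s_0)=1$. Soundness now gives
$$\frac12\le\frac14+(4Q+3)p,\qquad\text{so}\qquad Q\ge\frac1{16p}-\frac34.$$
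Since $\ell>d/(2k)$, we have $1/p\ge(d/(4k))^A\ge36$. Consequently,
$$Q\ge\frac1{32p}\ge\Big(\frac d{24k}\Big)^A\ge\Big(\frac d{CAL^2}\Big)^A.\qquad\blacksquare$$

### C.4 Proof of Corollary 1

**Linear action values.** Call a non-final state $s'$ *exposed* if $r_w(s')>0$. Define $M'_w$ on the same states, leaving final states unchanged. At a non-final state $s$, action $a$ pays $F_{sa}(w)$ and leads to $\bot$ if $sa$ is exposed. Otherwise it pays zero and leads to $sa$.

We claim that $q^*(s,a)=F_{sa}(w)$ at every non-final $s$. This is immediate if $sa$ is exposed or final. In the remaining case, backward induction gives
$$q^*(s,a)=\max_{a'}F_{saa'}(w)=F_{sa}(w).$$
Thus $q^*$ is linear with parameter $\theta_w$, using the features $\phi(sa)$ at non-final states and $\phi(s)$ at final states. No reachable state is exposed, so $v^*(s)=\langle\phi(s),\theta_w\rangle$ on reachable states.

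Repeat the coupling of Appendix C.3, with the null run using zero rewards and the original transitions. Each query and each actual step departs from the null run with probability at most $p$. Hence $1/2\le1/4+(4Q+H)p$, which gives $Q\ge1/(16p)-H/4$.

**Discounting.** In $M_w$, multiply the rewards and features at depth $h$ by $\gamma^{H-h}$. The discounted value of any policy from depth $h$ becomes $\gamma^{H-h}$ times its original value. Realizability is therefore preserved. Since $\gamma^H\ge1/4$, accuracy $1/8$ in the discounted MDP implies accuracy $1/2$ in $M_w$, and Appendix C.3 applies. $\blacksquare$

## D Analysis of the Algorithm

### D.1 Proof of Lemma 5

Dividing $X$ by $\langle X,Y\rangle$ can only decrease the expectation, so assume $\langle X,Y\rangle=1$. Suppose that the expectation is below $1/(9D)$.

Draw $3D$ independent copies of the pair, and let $M_{ij}=\langle X_i,Y_j\rangle$. This matrix has unit diagonal and rank at most $D$. For some outcome,
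$$\sum_{i\ne j}\min\{1,M_{ij}^2\}<D.$$
Fewer than $D$ off-diagonal entries then have absolute value at least one. For each such entry $M_{ij}$, delete row $i$ and column $i$.

The remaining principal submatrix has size $D'>2D$, and its squared off-diagonal entries sum to less than $D$. By Fact 2, its rank is at least $D'^2/(D'+D)>D$. This is a contradiction. $\blacksquare$

### D.2 Proof of Lemma 6

Condition on the past. Alongside the actual draw $\theta$ and its simulated episodes, consider an independent copy of Step 1 with draw $\theta'$. The expected fraction removed equals the probability that the actual iteration removes $\theta'$.

**Acceptance has probability at least $1/2$.** Both draws pass the acceptance test with probability at least $1/4$. By symmetry, with probability at least $1/8$ both pass and $\langle\phi(s_0),\theta'\rangle\le\langle\phi(s_0),\theta\rangle$. In that event $\theta'$ is removed, and $1/8\ge\kappa$.

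**Acceptance has probability below $1/2$.** Let $G$ be the event that a state is flagged and the first such state $s$ satisfies $\min_ag_a(s,\theta)\ge\varepsilon$. A flag raised by an accurate measurement implies this inequality. By Fact 3,
$$\Pr(G)\ge1/2-N_2H\zeta\ge1/4.$$
Let $G'$ be the corresponding event for the independent copy.

Define
$$\Pi_s(\vartheta)=\varepsilon^{-A}\prod_ag_a(s,\vartheta).$$
This is the inner product of a coefficient vector in $\mathbb R^D$, determined by $s$, with the vector of monomials of $\vartheta$ of degree at most $A$. On $G$ we have $\Pi_s(\theta)\ge1$. Conditionally on $G\cap G'$, the two copies remain independent and identically distributed. Lemma 5 therefore gives
$$\mathbb E\big[\min\{1,\Pi_s(\theta')^2\}\,\big|\,G\cap G'\big]\ge\frac1{9D}.$$

Write $e=e(s,\theta')$. If $e\le1$, then one gap has absolute value at most $e$, and all gaps have absolute value at most $H+1\le2H$. Hence $\Pi_s(\theta')^2\le Ke^2$. Since $K\ge1$, it follows for every value of $e$ that
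$$\min\{1,\Pi_s(\theta')^2\}\le K\min\{1,e^2\}.$$
Using $\Pr(G\cap G')\ge1/16$, we obtain
$$\mathbb E\big[\mathbf 1_{G\cap G'}\min\{1,e^2\}\big]\ge\frac1{144DK}=9\kappa.\tag{8}$$

Now fix $s$ and $\theta'$, and consider the fresh randomness of Step 3. If $e\ge2^{-J}$, let $j\ge0$ be the least integer with $2^{-j}\le e$. Then $j\le J$ and $4^{-j}\ge\min\{1,e^2\}/4$. Level $j$ is used with probability $4^{-j}$, and its measurement is accurate for $\theta'$ with probability at least $1/2$. In that event $\hat e(s,\theta')\ge\frac34\,2^{-j}$, so $\theta'$ is removed.

Whether or not $e\ge2^{-J}$, the conditional probability of removal is thus at least $(\min\{1,e^2\}-4^{-J})/8$. By (8) and $4^{-J}\le\kappa$, the overall probability is at least $(9\kappa-\kappa)/8=\kappa$. $\blacksquare$

### D.3 Proof of Theorem 2

The algorithm queries only states it has already seen, so local access suffices.

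**Failure events.** Fix $\theta^\circ\in\Theta_0$ with $\|\theta^\circ-\theta^*\|\le\rho$. By (1), $e(s,\theta^\circ)\le2\rho=2^{-J}/4$ at every state. Each of the following events has probability at most $\varepsilon/4$.

1. The set $\Theta$ is nonempty at the end. By Lemma 6, its expected final size is at most $|\Theta_0|(1-\kappa)^{N_1}\le\varepsilon/4$.
2. Step 3 removes $\theta^\circ$. An accurate measurement at level $j$ gives $\hat e(s,\theta^\circ)\le2^{-j}/2$, so this event has probability at most $N_1(J+1)\zeta\le\varepsilon/4$.
3. Some accepted $\theta$ has probability greater than $\varepsilon/b$ of raising a flag in one episode. This has probability at most $N_1\exp(-N_2\varepsilon/b)\le\varepsilon/4$.

Suppose that none of them occurs. Then $\theta^\circ$ is removed in Step 2. The values $\langle\phi(s_0),\theta\rangle$ of successive accepted parameters increase, so
$$\langle\phi(s_0),\hat\theta\rangle\ge\langle\phi(s_0),\theta^\circ\rangle\ge v^*(s_0)-\rho\ge v^*(s_0)-\varepsilon.$$

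**Soundness.** Let $(s_h,a_h)$ be the trajectory of $\pi_{\hat\theta}$, and let $v^{\pi_{\hat\theta}}(s_0)$ be its expected return. Since $\phi(\bot)=0$, telescoping gives
$$\langle\phi(s_0),\hat\theta\rangle-v^{\pi_{\hat\theta}}(s_0)=\mathbb E\sum_{h:\,s_h\ne\bot}g_{a_h}(s_h,\hat\theta).$$
Each summand is at most $b$. It is at most $3\varepsilon$ unless the state is flagged or its measurement is inaccurate. The right side is therefore at most
$$H\big(3\varepsilon+b(\varepsilon/b+\zeta)\big)\le5H\varepsilon.$$
On the failure events, the loss is at most $H$. The total expected loss is at most $\varepsilon+5H\varepsilon+H\varepsilon\le\delta$.

**Cost.** Put $\iota=A\log(2dBH/\delta)$. Since $D\le(d+1)^A$, the quantities $J$, $\ln N_1$ and $\ln(2A/\zeta)$ are all $O(\iota)$. Also $\ln|\Theta_0|=O(d\iota)$. Hence
$$N_1=O(dDK\iota),\qquad N_2=O(BH\iota/\delta).$$
One episode of $\pi_\theta$ takes $O(AB^2H^3\iota/\delta^2)$ queries, and there are at most $N_1N_2+1$ episodes. In Step 3, level $j$ takes $O(4^jAB^2\iota)$ queries and is used with probability $4^{-j}$. That step therefore takes $O(AB^2\iota^2)$ queries in expectation per iteration. The total is
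$$O\big(dDK\cdot AB^3H^4\iota^3/\delta^3\big),$$
which is the stated bound because $K=(14H^2/\delta)^{2A}$. $\blacksquare$

### D.4 Proof of Corollary 2

For part 1, the hypotheses imply $A\le d^{o(1)}$, so Theorem 1 applies for large $d$. Taking logarithms in Theorems 1 and 2 gives
$$(1-o(1))A\log d\le\log\mathcal C\le(A+1+o(A))\log d.$$

For the other parts, note that $\mathcal C$ is nondecreasing in $A$, since an action can be duplicated.

For part 2, fix any $A'\ge2$. With $H=d$, Theorem 1 gives $\mathcal C\ge d^{A'-o(1)}$ for all large $d$ at which $A\ge A'$. If $A$ is unbounded, there are infinitely many such $d$. Since $A'$ is arbitrary, no polynomial bounds $\mathcal C$. Taking $A=A'$, $B=9$ and $\delta=1/2$ likewise excludes every bound $\psi(A)\,\mathrm{poly}(d,H,B,1/\delta)$.

For part 3, apply Theorem 1 with $A'=\lfloor d/(2C\log^2d)\rfloor$ actions. For large $d$ we have $A'\ge2$ and $CA'^2\log^4d\le d^2\le H$. Therefore $\mathcal C\ge2^{A'}$. $\blacksquare$
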